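# The Exact Asymmetry Margin of Matrix-Scaled Consensus under Markovian Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much asymmetry the matrix-scaled consensus algorithm of Trinh, Vu, Tran and Ahn tolerates when its undirected graph is switched by an irreducible continuous-time Markov chain with $N\ge2$ states. On a fixed connected graph, the algorithm converges for definite scaling matrices of any sector angle $\theta<\pi/2$. Let $\phi$ be the sector angle of the chain. If $2\theta+\phi\le\pi/2$ and the union of the graphs is connected, single-integrator agents reach a matrix-scaled consensus in mean square and almost surely. This bound cannot be improved for any chain. Whenever $2\theta+\phi>\pi/2$, we construct a network of planar agents, scaled by rotations through $\pm\theta$, that diverges almost surely although all its graphs are connected and unweighted. The margin over all networks is therefore exactly $\pi/4-\phi/2$. For double integrators on weighted graphs, we give a damping rule that works strictly below the margin and show that no rule of the same form works above it.

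## I. Introduction

Scaled consensus describes networks whose agents agree only up to individual scaling factors [1]. The authors of [2] replaced these factors by positive or negative definite matrices $S_i$, which need not be symmetric, and proposed the law

$$\dot x_i=\operatorname{sign}(S_i)\sum_{j}a_{ij}\,(S_jx_j-S_ix_i),\qquad i=1,\dots,n. \tag{1}$$

They proved that the vectors $S_ix_i$ reach a common value on every fixed connected undirected graph, and they gave a damping condition for double integrators. Planar rotations were treated earlier in [3]. Nonlinear, adaptive and observer-based extensions on fixed graphs are given in [4].

When links fail and recover, the graph is commonly modeled by a Markov chain. Ordinary consensus on undirected graphs then only needs a connected union [5]. Scalar scaled consensus has also been extended to switching networks [6], and resilient matrix-scaled protocols for random networks were designed in [7]. For (1), however, the Lyapunov function of [2] depends on the graph, and random switching between stable linear systems can be unstable [8].

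This paper finds exactly how far the convergence theorem of [2] extends to Markovian switching. The answer involves the sector angle $\theta$ of the scaling matrices and an angle $\phi$ that measures the irreversibility of the chain. The latter is the essential phase of a directed Laplacian, studied in [9] and used for synchronization in [10]. Here it is applied to the transition graph of the chain, and the interaction graphs remain undirected.

First, we prove that single integrators converge if the union graph is connected and $2\theta+\phi\le\pi/2$. The argument applies the principle that phases add, which underlies [9], [10], to the second moments. Second, as the main result, we construct a diverging network for every chain and every $\theta$ that violate this inequality. The size of the network depends on the chain and on $\theta$, and each of its graphs satisfies the hypotheses of [2, Thm. 1]. Finally, we show that the same threshold governs damping rules for double integrators on weighted graphs, leaving open only the case of equality.

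Section II collects the definitions and tools. Sections III and IV treat single and double integrators. Section V works out examples, and Section VI concludes.

## II. Preliminaries

### A. Notations

The imaginary unit is $\mathrm j$. The conjugate transpose of $A$ is $A^*$, and $A^h=(A+A^*)/2$. Norms are Euclidean or spectral unless stated otherwise. The planar rotation through $\theta$ is $R(\theta)$. It acts on $\mathbb R^2=\mathbb C$ as multiplication by $e^{\mathrm j\theta}$.

A square matrix $A$ has *angle at most* $\theta\in[0,\pi/2)$ if every nonzero value of $x^*Ax$, for complex $x$, has argument in $[-\theta,\theta]$. Its *angle* is the least such $\theta$. A real positive definite matrix has an angle below $\pi/2$, and its inverse has the same angle. This angle is zero exactly when the matrix is symmetric. For $|\theta|<\pi/2$, the angle of $R(\theta)$ is $|\theta|$.

### B. Markovian switching graphs

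Let $\mathcal G_1,\dots,\mathcal G_N$ be undirected graphs on $\{1,\dots,n\}$, with weights $a^k_{ij}=a^k_{ji}\ge0$ and Laplacians $L_k$. Put $\bar L_k=L_k\otimes I_d$. The graph at time $t$ is $\mathcal G_{\sigma(t)}$. Throughout, $\sigma$ is an irreducible continuous-time Markov chain on $N\ge2$ states, with generator $Q=[q_{kl}]$, stationary distribution $p$, and arbitrary initial distribution. Define

$$P=\operatorname{diag}(p_k),\qquad \Gamma=-Q^\top P,\qquad D=P^{-1}\Gamma .$$

Then $\Gamma\mathbf 1=\Gamma^\top\mathbf 1=0$, and

$$\operatorname{Re}f^*\Gamma f=\tfrac12\sum_{k\ne l}p_kq_{kl}|f_k-f_l|^2 . \tag{2}$$

This is positive for nonconstant $f$, so $\Gamma$ has an angle $\phi<\pi/2$. We call $\phi$ the *angle of the chain*. It does not change when $Q$ is multiplied by a positive number.

The matrix $D$ also acts on $N$-tuples of vectors or matrices, by $(DX)_k=\sum_lD_{kl}X_l$. We write $D_\lambda=D+\lambda I$.

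### C. Useful lemmas

The following two lemmas are standard.

**Lemma 1.** (i) If $A$ has angle at most $\theta$, then $|y^*Ax|\le\sec\theta\,(x^*A^hx)^{1/2}(y^*A^hy)^{1/2}$.

(ii) If the angles of $A_1,A_2,A_3$ sum to at most $\vartheta\le\pi/2$, then
$$(A_1\otimes A_2\otimes A_3)^h\succeq\cos\vartheta\;A_1^h\otimes A_2^h\otimes A_3^h .$$

*Proof.* Write $A=A^h+\mathrm jA'$ with $A'$ Hermitian, so that $\pm A'\preceq\tan\theta\,A^h$. Simultaneous diagonalization gives $A=\sum_r(1+\mathrm jt_r)v_rv_r^*$ with real $|t_r|\le\tan\theta$. Part (i) follows from the Cauchy–Schwarz inequality. For (ii), expand all three factors in this way. Each product of three coefficients has modulus at least $1$ and argument in $[-\vartheta,\vartheta]$. ∎

**Lemma 2.** Let $\mathcal Z$ be a common invariant subspace of real matrices $A_1,\dots,A_N$. Suppose that for every $\lambda\ge0$ the equations
$$(D_\lambda X)_k=A_kX_k+X_kA_k^\top,\qquad k=1,\dots,N,$$
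have no nonzero solution in symmetric matrices $X_k\succeq0$ with images in $\mathcal Z$. Then every solution of $\dot\xi=A_\sigma\xi$ in $\mathcal Z$ tends to zero exponentially, in mean square and almost surely.

*Proof.* The moments $X_k=p_k^{-1}\mathbb E[\xi\xi^\top 1_{\sigma=k}]$ satisfy $\dot X_k=-(DX)_k+A_kX_k+X_kA_k^\top$ [11, Ch. 3]. This flow preserves the cone of positive semidefinite tuples with images in $\mathcal Z$.

If a linear flow preserves a closed pointed convex cone with nonempty interior, then the largest real part of the eigenvalues of its generator is itself an eigenvalue, with an eigenvector in the cone [12]. Apply this in the space of symmetric tuples with images in $\mathcal Z$. By hypothesis the eigenvalue is negative, which gives decay in mean square.

Markov's inequality and the Borel–Cantelli lemma give almost sure decay at integer times. Growth between consecutive integers is uniformly bounded. ∎

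### D. Matrix-scaled consensus

Agent $i$ has a state $x_i\in\mathbb R^d$ and a definite matrix $S_i$. As in [2], $\operatorname{sign}(S_i)=\pm1$ is chosen so that $|S_i|=\operatorname{sign}(S_i)S_i$ is positive definite. Put
$$S=\operatorname{blkdiag}(S_i),\qquad |S|=\operatorname{blkdiag}(|S_i|),\qquad M=|S|^{-1}.$$
The set of matrix-scaled consensus states is $\mathcal A=\{x: S_1x_1=\dots=S_nx_n\}$.

**Definition 1.** The *margin* $\theta^*(Q)$ is the supremum of the angles $\theta$ with the following property. For all $n$ and $d$, all $|S_i|$ of angle at most $\theta$, and all graphs with connected union, every solution of (1) with $a_{ij}=a_{ij}^{\sigma(t)}$ approaches $\mathcal A$ almost surely.

## III. Matrix-scaled consensus of single-integrator agents

### A. The switched consensus law

In the variable $z=Sx$, the system (1) becomes

$$\dot z=-\Theta_\sigma z,\qquad \Theta_k=|S|\bar L_k . \tag{3}$$

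The space $\mathbb R^{dn}$ is the direct sum of
$$\mathcal C=\operatorname{im}(\mathbf 1_n\otimes I_d)\qquad\text{and}\qquad\mathcal Z=\Big\{z:\sum_i|S_i|^{-1}z_i=0\Big\}.$$
Each $\Theta_k$ vanishes on $\mathcal C$ and has image in $\mathcal Z$. The component of $z$ in $\mathcal C$ is thus a constant $\mathbf 1_n\otimes x^a$, where

$$x^a=\Big(\sum_i|S_i|^{-1}\Big)^{-1}\sum_i\operatorname{sign}(S_i)\,x_i(0) \tag{4}$$

is the virtual consensus point of [2].

### B. Stability analysis

For tuples of real matrices, let $\langle Y,X\rangle=\sum_kp_k\operatorname{tr}(X_k^\top Y_k)$, with norm $\|X\|$. Products and transposes of tuples are taken componentwise. For $\lambda\ge0$, equation (2) shows that

$$[X]_\lambda^2:=\langle D_\lambda X,X\rangle=\lambda\|X\|^2+\tfrac12\sum_{k\ne l}p_kq_{kl}\|X_k-X_l\|_F^2 \tag{5}$$

defines a seminorm, where $\|\cdot\|_F$ is the Frobenius norm.

Let $\mathcal MX=MXM^\top$. The form $\langle\mathcal MD_\lambda Y,X\rangle$ has the matrix $(\Gamma+\lambda P)\otimes M\otimes M$, whose first factor has angle at most $\phi$. Since $M\Theta_k=\bar L_k$, symmetric tuples also satisfy

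$$\langle\mathcal M(\Theta X+X\Theta^\top),X\rangle=2\sum_kp_k\operatorname{tr}(X_k\bar L_kX_kM^h). \tag{6}$$

**Theorem 1.** Suppose that the union of the graphs is connected, that every $|S_i|$ has angle at most $\theta$, and that $2\theta+\phi\le\pi/2$. Then $S_ix_i(t)\to x^a$ exponentially for all $i$, in mean square and almost surely.

*Proof.* We apply Lemma 2 on $\mathcal Z$. Let $\lambda\ge0$, and let the matrices $X_k\succeq0$ have images in $\mathcal Z$ and satisfy $D_\lambda X+\Theta X+X\Theta^\top=0$. Apply $\mathcal M$ and pair with $X$.

The first term is nonnegative by Lemma 1(ii), and so is each summand in (6). All of them therefore vanish. Since $M^h\succ0$, we get $\bar L_kX_k=0$ for every $k$.

It follows that $D_\lambda X=0$. By (5) and irreducibility, all the $X_k$ are equal. Their common image lies in $\mathcal Z\cap\bigcap_k\ker\bar L_k=\mathcal Z\cap\mathcal C=\{0\}$. ∎

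*Remark 1.* For planar rotations only the spread of the angles matters. Let $|S_i|=R(\theta_i)$ with $|\theta_i|<\pi/2$. Work in $\mathbb C^n$ with the Hermitian moments of $zz^*$, and put $\mathcal MX=MXM^*$. Then $\mathcal M$ multiplies entry $(i,i')$ by $e^{\mathrm j(\theta_{i'}-\theta_i)}$. Hence $\operatorname{Re}\langle\mathcal MD_\lambda X,X\rangle\ge0$ whenever
$$\max_i\theta_i-\min_i\theta_i+\phi\le\pi/2,$$
and the rest of the proof is unchanged.

### C. Construction of a diverging network

Fix angles with

$$-\frac\pi2<\theta_-<\theta_+<\frac\pi2,\qquad \beta:=\theta_+-\theta_->\frac\pi2-\phi . \tag{7}$$

The network will contain slow agents, placed on a circle, and a medium of other agents that fills the disc. Under switching, the medium pulls the slow agents inward with an average deflection close to $\phi-\theta_-$. Their own scaling adds $\theta_+$. The total exceeds $\pi/2$, so the circle expands. The medium is modeled on a conducting plate with a Hall effect, as used in gyrators [13].

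**Definition 2.** Let $\mathcal T$ be the set of $m$-th roots of unity, $m\ge2$. A *cell* consists of $N$ weighted undirected graphs on a vertex set $\mathcal U\cup\mathcal T$. The elements of $\mathcal U$ are *interior vertices* and those of $\mathcal T$ are *terminals*. In each graph, no two terminals are adjacent, and every interior vertex is adjacent to a terminal.

Let $b^k$ and $F_k$ be the weights and the Laplacian of the $k$-th graph. The block $G_k$ of $F_k$ on $\mathcal U$ is positive definite. Define
$$(g_k)_v=\sum_{\tau\in\mathcal T} b^k_{v\tau}\tau,\qquad J_k(y)=\sum_{v\in\mathcal U,\,\tau\in\mathcal T}b^k_{v\tau}-g_k^*y\quad(y\in\mathbb C^{\mathcal U}).$$

Consider complex arrays $u=(u_v(k))$, indexed by vertices $v$ and states $k$. Put
$$\mathcal F(u,\psi)=\sum_kp_k\,\psi(k)^*F_ku(k),\qquad B(u,\psi)=\sum_{v\in\mathcal U}\psi_v^*\Gamma u_v+e^{\mathrm j\theta_-}\mathcal F(u,\psi),$$
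and let $[\psi]^2=\operatorname{Re}B(\psi,\psi)$. The form $B$ has angle at most $\max(\phi,|\theta_-|)$. By (2) and Lemma 1(i),

$$[\psi]^2\ge\cos\theta_-\,\mathcal F(\psi,\psi),\qquad |B(u,\psi)|\le C_0[u][\psi], \tag{8}$$

with $C_0$ independent of the cell.

Since $G_k\succ0$, the form is coercive on arrays that vanish on $\mathcal T$. Hence there is a unique array $u$ such that $u_\tau(k)=\tau$ for all terminals and states, and $B(u,\psi)=0$ whenever $\psi$ vanishes on $\mathcal T$. We call it the *potential*. Its interior part is the unique solution of

$$(Du_{\mathcal U})(k)+e^{\mathrm j\theta_-}\big(G_ku_{\mathcal U}(k)-g_k\big)=0,\qquad k=1,\dots,N. \tag{9}$$

Only the terminal values of the second argument contribute to $B(u,u)$, so

$$B(u,u)=e^{\mathrm j\theta_-}\sum_kp_kJ_k(u_{\mathcal U}(k)). \tag{10}$$

The cell is *active* if its potential satisfies $\operatorname{Re}\big(e^{\mathrm j\beta}B(u,u)\big)<0$.

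**Lemma 3.** Under (7), there is an active cell in which every interior vertex is adjacent to every terminal in every state.

*Proof.* Since $\Gamma$ is real, some nonconstant $f\in\mathbb C^N$ has $\arg f^*\Gamma f=\phi$. As $\pi/2<\beta+\phi<3\pi/2$,

$$\operatorname{Re}\big(e^{\mathrm j\beta}f^*\Gamma f\big)<0. \tag{11}$$

By rational approximation and scaling, we may assume that all $f_k$ are Gaussian integers while keeping (11). We now let $m\to\infty$. Implied constants depend only on $Q$, $f$ and $\theta_-$.

Take
$$\mathcal U=\{(a,s):a\in\mathbb Z[\mathrm j],\ |a|\le m,\ s=\pm1\},$$
and define the trial array
$$u^0_{(a,s)}(k)=\frac{a+sf_k}{m},\qquad u^0_\tau(k)=\tau .$$
In state $k$, the *partner* of $(a,s)$ is $(a+2sf_k,-s)$. This relation is an involution, and partners in $\mathcal U$ have the same value of $u^0(k)$. The $k$-th graph is built as follows.

1. Join each pair of partners in $\mathcal U$ by an edge of weight $\sqrt m$.
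2. If the partner of $v\in\mathcal U$ is outside $\mathcal U$, join $v$ to a terminal nearest to $u^0_v(k)$ by an edge of weight $\sqrt m$.
3. Add the weight $m^{-4}$ between every interior vertex and every terminal.

The edges of step 1 contribute nothing to $\mathcal F(u^0,u^0)$. Step 2 concerns only vertices with $|a|\ge m-O(1)$. There are $O(m)$ of them, and their trial values are within $O(1/m)$ of a terminal. Step 3 involves $O(m^3)$ edges. Hence $\mathcal F(u^0,u^0)=O(m^{-1/2})$.

Since $\Gamma$ and $\Gamma^\top$ annihilate constants and $|\mathcal U|\sim2\pi m^2$,

$$B(u^0,u^0)=\frac{|\mathcal U|}{m^2}f^*\Gamma f+O(m^{-1/2})\longrightarrow2\pi f^*\Gamma f. \tag{12}$$

It remains to compare $u^0$ with the potential $u$. If $\psi$ vanishes on $\mathcal T$, then
$$B(u^0,\psi)=\frac1m\sum_k(\Gamma f)_k\sum_{(a,s)\in\mathcal U}s\,\overline{\psi_{(a,s)}(k)}+e^{\mathrm j\theta_-}\mathcal F(u^0,\psi).$$
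In state $k$, every interior vertex lies on exactly one edge from steps 1 and 2, and partners have opposite signs. Thus the inner sum is a sum of differences of $\overline{\psi(k)}$ across these edges. By Cauchy–Schwarz, its modulus is at most
$$\big(|\mathcal U|/\sqrt m\big)^{1/2}\big(\psi(k)^*F_k\psi(k)\big)^{1/2}.$$
Also $|\mathcal F(u^0,\psi)|^2\le\mathcal F(u^0,u^0)\mathcal F(\psi,\psi)$. With (8), these bounds give $|B(u^0,\psi)|=O(m^{-1/4})[\psi]$.

For $\psi=u^0-u$ we have $[\psi]^2=\operatorname{Re}B(u^0,\psi)$, and so $[\psi]=O(m^{-1/4})$. By (8) and (12), $B(u,u)\to2\pi f^*\Gamma f$. In view of (11), the cell is active for large $m$. ∎

A cell and an integer $K\ge1$ define a network of planar agents.

- There is an agent $(v,\omega)$ with scaling $R(\theta_-)$ for each $v\in\mathcal U$ and $\omega\in\mathcal T$.
- There is an agent $(\tau,i)$ with scaling $R(\theta_+)$ for each $\tau\in\mathcal T$ and $1\le i\le K$.
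- In state $k$, agent $(v,\omega)$ is joined to $(v',\omega)$ with weight $b^k_{vv'}$, and to each $(\omega\tau,i)$ with weight $b^k_{v\tau}/K$.

Let $\mathcal W$ be the space of states of the form $z_{(v,\omega)}=\omega r_v$, $z_{(\tau,i)}=\tau\zeta$, with $r\in\mathbb C^{\mathcal U}$ and $\zeta\in\mathbb C$. It is orthogonal to $\mathcal C$ because the roots of unity sum to zero. Substitution in (3) shows that $\mathcal W$ is invariant, with

$$\dot r=-e^{\mathrm j\theta_-}(G_\sigma r-g_\sigma\zeta),\qquad \dot\zeta=-\frac{e^{\mathrm j\theta_+}}{K}\sum_{v,\tau}b^\sigma_{v\tau}(\zeta-\bar\tau r_v). \tag{13}$$

Let $w_0\in\mathcal W$ be the state with $r=0$ and $\zeta=1$.

**Lemma 4.** For an active cell there are $K$ and $\varepsilon>0$ such that the following holds with probability one. Every locally Lipschitz curve $w$ in $\mathcal W$ with $w(0)=w_0$ and $\|\dot w+\Theta_\sigma w\|\le\varepsilon\|w\|$ for almost all $t$ satisfies
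$$\liminf_{t\to\infty}t^{-1}\ln\|w(t)\|>0 .$$

*Proof.* Implied constants below do not depend on $K$, on time, or on the path of $\sigma$. Given $K$, choose $\varepsilon$ so small that the coordinates of $w$ satisfy (13) up to an error of norm at most $K^{-2}(\|r\|+|\zeta|)$. We compare $y=r/\zeta$ with the solution of

$$\dot{\hat y}=-e^{\mathrm j\theta_-}(G_\sigma\hat y-g_\sigma) \tag{14}$$

that starts at $0$. On every path, (14) contracts distances at least at the rate $\gamma=\cos\theta_-\min_k\lambda_{\min}(G_k)>0$. In particular, $\|\hat y\|\le\max_k\|g_k\|/\gamma$.

As long as $\zeta\ne0$ and $\|y-\hat y\|\le1$, equation (13) gives
$$\frac{d}{dt}\|y-\hat y\|\le-\gamma\|y-\hat y\|+O(K^{-1}),\qquad \frac{\dot\zeta}{\zeta}=-\frac{e^{\mathrm j\theta_+}}KJ_\sigma(y)+O(K^{-2}).$$
For large $K$, both conditions therefore hold forever, and $\|y-\hat y\|=O(K^{-1})$. Consequently,

$$\frac d{dt}\ln|\zeta|=-\frac1K\operatorname{Re}\big(e^{\mathrm j\theta_+}J_\sigma(\hat y)\big)+O(K^{-2}). \tag{15}$$

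Since all $p_k$ are positive, it suffices to treat the stationary chain, which we extend to all real times. By contraction, (14) has a unique solution $y^\circ$ that is bounded on $\mathbb R$, and $\hat y-y^\circ\to0$. The value $y^\circ(t)$ is a fixed function of the past of $\sigma$ seen from time $t$, so $(\sigma,y^\circ)$ is stationary and ergodic.

Put $\mu(k)=\mathbb E[y^\circ(t)\mid\sigma(t)=k]$. The Markov property gives
$$0=\frac d{dt}\mathbb E[y^\circ1_{\sigma=k}]=\sum_lp_lq_{lk}\mu(l)-p_ke^{\mathrm j\theta_-}\big(G_k\mu(k)-g_k\big).$$
This is (9), so $\mu=u_{\mathcal U}$.

Each $J_k$ is affine. By the ergodic theorem and (10), the time average of $J_\sigma(\hat y)$ thus tends almost surely to $e^{-\mathrm j\theta_-}B(u,u)$. Integrating (15) yields
$$\liminf_{t\to\infty}\frac{\ln|\zeta(t)|}{t}\ge-\frac1K\operatorname{Re}\big(e^{\mathrm j\beta}B(u,u)\big)-O(K^{-2}),$$
which is positive for large $K$. ∎

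The error allowed in Lemma 4 lets us add fast variables to the network.

**Lemma 5.** Fix the matrices $\Theta_k$ and constants $c,C>0$. Let $w$ and $e$ be locally Lipschitz, with $w(0)\ne0$ and $e(0)=0$, and suppose that for almost all $t$,
$$\|\dot w+\Theta_\sigma w\|\le C\big(\|e\|+\|w\|/T\big),\qquad \frac d{dt}\|e\|\le-cT\|e\|+C\big(\|e\|+\|w\|\big).$$
For large $T$, both $\|e\|$ and $\|\dot w+\Theta_\sigma w\|$ are at most $O(1/T)\|w\|$, uniformly in time and in the path of $\sigma$.

*Proof.* As long as $\rho=\|e\|/\|w\|\le1$, we have $\|\dot w\|=O(\|w\|)$. Thus $w$ does not vanish, and $\dot\rho\le-cT\rho+O(1)$. Since $\rho(0)=0$, it follows that $\rho=O(1/T)$ at all times. ∎

These lemmas lead to the main result.

**Theorem 2.** Let the chain be given, and let $\theta_\pm$ satisfy (7). There are a number $n$, scaling matrices $S_i\in\{R(\theta_-),R(\theta_+)\}$, and connected unweighted undirected graphs $\mathcal G_1,\dots,\mathcal G_N$ such that, for Lebesgue-almost every $x(0)$,
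$$\limsup_{t\to\infty}t^{-1}\ln\operatorname{dist}(x(t),\mathcal A)>0\quad\text{almost surely.}$$

*Proof.* Take the network given by Lemmas 3 and 4. Its graphs are connected, since any two agents with different scalings are adjacent. We now remove the weights.

For $a>0$ and a large integer $T$, let $E(a)$ be the zero–one matrix indexed by $\mathbb Z_T$ with ones at the following positions:

- all $(s,s')$ with $s+s'\in\{1,\dots,\lfloor a\rfloor\}$ modulo $T$;
- all $(s,-s)$, where $s$ is an integer with $|s|\le(a-\lfloor a\rfloor)T/2$.

This matrix is symmetric and nonzero. Its row sums are at most $a+1$, and it has $aT+O(1)$ ones. Put $E(0)=0$.

Replace each agent by a clique of $T$ agents with the same scaling. In state $k$, join cliques $i$ and $j$ according to $E(a^k_{ij})$. The new graphs are connected and unweighted.

Let $w$ be the vector of clique averages, and let $e$ be $T^{-1/2}$ times the vector of deviations from these averages. The edges inside the cliques do not affect $w$, and their Laplacian multiplies $e$ by $T$. The remaining edges have bounded degrees, so their Laplacian has norm $O(1)$. On states that are constant on cliques, they act on the averages with the weights $a^k_{ij}+O(1/T)$. The inequalities of Lemma 5 therefore hold with $c=\min(\cos\theta_-,\cos\theta_+)$.

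Start from $w=w_0$ and $e=0$. The space $\mathcal W$ is characterized by two symmetries. Its elements are unchanged by permutations of the index $i$ in $(\tau,i)$. They are multiplied by $\omega'$ when all labels $\omega$ and $\tau$ are multiplied by $\omega'\in\mathcal T$. Both kinds of relabeling preserve the new graphs, because $E(a)$ depends only on $a$. Hence $w(t)$ stays in $\mathcal W$.

For large $T$, Lemmas 5 and 4 show that $\|w(t)\|$ grows exponentially almost surely. So does the distance to $\mathcal A$, because $\mathcal W\perp\mathcal C$.

On each such path, the initial states with nonpositive upper growth rate form a proper linear subspace. Fubini's theorem completes the proof. ∎

Theorem 2 shows that the condition in Remark 1 is sharp. Taking $\theta_\pm=\pm\theta$ and combining it with Theorem 1 determines the margin.

**Corollary 1.** For every irreducible chain with $N\ge2$ states,
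$$\theta^*(Q)=\frac\pi4-\frac\phi2,$$
and consensus still holds at $\theta=\theta^*(Q)$.

## IV. Matrix-scaled consensus of double-integrator agents

### A. The switched consensus law

With a damping gain $\alpha>0$, the second-order law of [2] reads

$$\ddot x_i=\operatorname{sign}(S_i)\sum_ja^{\sigma}_{ij}(S_jx_j-S_ix_i)-\alpha\dot x_i, \tag{16}$$

or $\ddot z+\alpha\dot z+\Theta_\sigma z=0$. Let
$$\Lambda=\max_i\|S_i\|\cdot\max_k\|L_k\| .$$

On a fixed connected graph, the analysis in [2] gives convergence when $\alpha^2>(\operatorname{Im}\mu)^2/\operatorname{Re}\mu$ for all nonzero eigenvalues $\mu$ of $\Theta$. These eigenvalues satisfy $|\mu|\le\Lambda$ and $|\arg\mu|\le\theta$. So for every $\theta<\pi/2$, a rule of the form $\alpha^2\ge C(\theta)\Lambda$ works on all fixed connected graphs. We ask when such a rule survives switching.

### B. Stability analysis

**Theorem 3.** (i) Suppose that the union of the graphs is connected, that every $|S_i|$ has angle at most $\theta$, and that $2\theta+\phi<\pi/2$. If

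$$\alpha^2\ge\frac{32\,\Lambda}{\cos^2\phi\,\cos(2\theta+\phi)}, \tag{17}$$

then $\dot x_i\to0$ and $S_ix_i\to x^a+v^a/\alpha$, in mean square and almost surely. Here $v^a$ is given by (4) with $\dot x_i(0)$ in place of $x_i(0)$.

(ii) Suppose that $\theta<\pi/2$ and $2\theta+\phi>\pi/2$. For every $C>0$ there are scalings $S_i\in\{R(\theta),R(-\theta)\}$, connected weighted graphs, and a gain with $\alpha^2\ge C\Lambda$ for which (16) has a solution whose distance to $\mathcal A$ grows exponentially almost surely.

*Proof.* (i) The component of $z$ in $\mathcal C$ satisfies $\ddot z+\alpha\dot z=0$ and has the stated limit. We apply Lemma 2 to $(z,\dot z)$ on $\mathcal Z\times\mathcal Z$.

First we normalize $H=M^h$. Lemma 1(i), applied to $\|\xi\|^2=\xi^\top M(|S|\xi)$, gives $\|H^{-1}\|\le\sec^2\theta\,\|S\|\le2\|S\|$. Replace $z$ by $H^{1/2}z$, and replace $M$ and $\bar L_k$ by their congruences with $H^{-1/2}$. Keeping the same symbols, we have $\Theta_k=M^{-1}\bar L_k$ and
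$$M^h=I,\qquad \|M\|\le\sqrt2,\qquad\|M^{-1}\|\le1,\qquad \ell:=\max_k\|\bar L_k\|\le2\Lambda .$$
The angle of $M$ is unchanged. Put $c=\cos(2\theta+\phi)$ and $\delta=\sqrt\ell/\alpha$. By (17), $\delta^2\le c\cos^2\phi/16$.

Take a positive semidefinite solution of the equations of Lemma 2, with $\lambda\ge0$. Let $X$, $Y$ and $V$ be its blocks corresponding to $zz^\top$, $\dot zz^\top$ and $\dot z\dot z^\top$. Then

$$\begin{aligned}D_\lambda X&=Y+Y^\top,\\ (D_\lambda+\alpha)Y&=V-\Theta X,\\ (D_\lambda+2\alpha)V&=-\Theta Y^\top-Y\Theta^\top.\end{aligned} \tag{18}$$

Let $s=\langle\bar LX,X\rangle^{1/2}$, so that $\|\Theta X\|\le\|\bar LX\|\le\alpha\delta s$.

If $(D_\lambda+a)U=U'$ with $a>0$, then $[U]_\lambda^2+a\|U\|^2\le\|U'\|\|U\|$. Hence $\|U\|\le\|U'\|/a$ and $[U]_\lambda\le\|U'\|/(2\sqrt a)$. Applied to the third equation in (18), this gives
$$\|V\|\le\alpha\delta^2\|Y\|,\qquad[V]_\lambda\le\alpha^{3/2}\delta^2\|Y\| .$$
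The second equation gives $\alpha\|Y\|\le\|V-\Theta X\|$, and so $\|V-\Theta X\|\le\delta^2\|V-\Theta X\|+\alpha\delta s$. Since $\delta^2\le1/16$,
$$\|Y\|\le\tfrac{16}{15}\delta s,\qquad[Y]_\lambda\le\tfrac8{15}\sqrt\alpha\,\delta s .$$
Thus $W=Y+Y^\top+V/\alpha$ satisfies $[W]_\lambda\le\frac{17}{15}\sqrt\alpha\,\delta s$.

The three equations in (18) combine into
$$\alpha D_\lambda X+\Theta X+X\Theta^\top=-D_\lambda W-\alpha^{-1}(\Theta Y^\top+Y\Theta^\top).$$
Apply $\mathcal M$ and pair with $X$. By Lemma 1(ii) and (6), the left side is at least $c\alpha[X]_\lambda^2+2s^2$.

On the right, $\mathcal M$ commutes with $D_\lambda$, and $[\mathcal MW]_\lambda\le2[W]_\lambda$ by (5). Lemma 1(i) therefore bounds the first term by $2\sec\phi\,[W]_\lambda[X]_\lambda$. The second term is at most $2\sqrt2\,\alpha^{-1}\|Y\|\|\bar LX\|\le s^2/4$. Altogether,
$$c\alpha[X]_\lambda^2+2s^2\le\frac{3\delta\sqrt\alpha}{\cos\phi}[X]_\lambda s+\frac{s^2}4\le c\alpha[X]_\lambda^2+\Big(\frac9{64}+\frac14\Big)s^2 .$$

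Hence $s=0$. It follows that $\bar LX=0$, $Y=V=0$ and $D_\lambda X=0$. As in the proof of Theorem 1, $X=0$.

(ii) Take the weighted network of Lemmas 3 and 4 with $\theta_\pm=\pm\theta$, and denote its matrices by $\Theta_k$. Multiply all weights by $\alpha$. Then $\Lambda$ is proportional to $\alpha$, so $\alpha^2\ge C\Lambda$ for large $\alpha$. The system becomes $\ddot z+\alpha\dot z+\alpha\Theta_\sigma z=0$. With $e=\dot z/\alpha$ and $w=z+e$,
$$\dot w=-\Theta_\sigma w+\Theta_\sigma e,\qquad\dot e=-\alpha e-\Theta_\sigma w+\Theta_\sigma e .$$
The solution with $z(0)=w_0$ and $\dot z(0)=0$ stays in $\mathcal W$. Lemma 5 applies with $T=\alpha$. For large $\alpha$, Lemma 4 shows that $w$, and hence $z=w-e$, grows exponentially almost surely. Since $\mathcal W\perp\mathcal C$, the claim follows. ∎

The bound (17) does not depend on the switching speed. Its constant has not been optimized.

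## V. Examples

### A. Example 1: Reversible and cyclic switching

The angle $\phi$ vanishes exactly when $\Gamma$ is symmetric, that is, when the chain is reversible. These are the only chains with the largest margin, $\pi/4$. They include links that fail and recover independently at arbitrary positive rates.

Suppose instead that the chain runs through its states in a fixed cyclic order, at any rates. Then $\Gamma$ is a positive multiple of the identity minus a cyclic shift. The latter matrix is normal, with eigenvalues $1-\omega$ for $\omega^N=1$. Thus $\phi=\pi/2-\pi/N$ and $\theta^*=\pi/(2N)$.

For a general chain, the flow $p_kq_{kl}$ is a circulation, and so it is a sum of flows along simple cycles of length at most $N$. Hence $\phi\le\pi/2-\pi/N$, and
$$\frac\pi{2N}\le\theta^*(Q)\le\frac\pi4 .$$

Now let $0<\theta\le\pi/4$ and $N>\pi/(2\theta)$. Theorem 2 gives a network that diverges when its graphs are visited in cyclic order at unit rate. By Theorem 1, the same network converges once backward steps are allowed at the same rate. Each graph is used for the same fraction of time in both cases, so the averaged graph does not decide convergence.

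### B. Example 2: The planar scaling matrices of [2]

The second simulation in [2] uses matrices with $|S_i|=R(\pm\pi/4)$. For single integrators, they lie exactly at the largest margin. They give consensus under every reversible chain with connected union, and under every irreversible chain they diverge on some network.

The first simulation includes matrices with $|S_i|=R(\pm\pi/3)$, which exceed the margin of every chain. For $N=2$ and $q_{12}=q_{21}=1$, a cell with one interior vertex shows this. Join that vertex with weight $\kappa$ to the terminal $1$ in the first state and to the terminal $-1$ in the second. For $\theta_\pm=\pm\theta$, equations (9) and (10) give
$$\frac1{B(u,u)}=\frac12+\frac{e^{\mathrm j\theta}}\kappa .$$
The cell is active exactly when $\kappa\cos2\theta+2\cos\theta<0$. For $\theta=\pi/3$, this means $\kappa>2$. The resulting network consists of two stars whose centers exchange their $K$ leaves at each switch. By Lemma 4, it diverges for large $K$.

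## VI. Conclusions

Under Markovian switching of undirected graphs, the angle that the matrix-scaled consensus law tolerates on all networks drops from $\pi/2$ to exactly $\pi/4-\phi/2$. For every chain, two planar rotations and connected unweighted graphs suffice to show that this bound is sharp. The same value separates the angles for which a damping rule $\alpha^2\ge C\Lambda$ exists for double integrators from those for which none does.

Two questions remain open: whether such a rule exists at the margin itself, and how many agents are needed for divergence just above it.
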